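\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Linear Statistics without a Large Deviation Hypothesis]{On Covariances of Linear Statistics and Fr\'echet Integrals without a Large Deviation Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Diaz and Mingo proved that the covariance of polynomially bounded $C^1$ linear statistics of a self-adjoint random matrix ensemble converges to a Fr\'echet integral. They assumed convergence of moments, a Poincar\'e-type inequality, and the bound $\bP(\|X_N\|>M)=o(N^{-8})$. We keep the first two hypotheses and ask only that this probability stay away from one. Their conclusions then hold, on some compact interval, exactly when the second-order moments grow at most exponentially. This growth is automatic for ensembles with a second-order limit distribution, and for these the central limit theorem follows. Under a weaker Carleman condition the covariances still converge.

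We extend the theorem to self-adjoint polynomials in independent, randomly rotated ensembles that satisfy our hypotheses and have second-order limit distributions. For these, the covariances converge and the central limit theorem holds for polynomially bounded $C^s$ functions with $s>3/2$, while the covariances can fail to converge for $s=3/2$. We also answer two questions of Diaz and Mingo: we determine which Fr\'echet integrals occur as limits, and we show that free addition does not preserve their Poincar\'e-type inequality.
\end{abstract}

\maketitle

\section{Introduction}

For many $N\times N$ random matrices $X_N$, a linear statistic $\Tr f(X_N)$ has Gaussian fluctuations of order one \cite{J,AZ,PS}. Second-order free probability \cite{MS,MSS} describes these fluctuations when $f$ is a polynomial. In its terminology, $(X_N)_N$ has a \emph{second-order limit distribution} if
\begin{itemize}
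\item[i)] the first and second-order moments
\[
\alpha_n=\lim_{N\to\infty}\tfrac1N\E\Tr X_N^n,\qquad
\alpha_{m,n}=\lim_{N\to\infty}\Cov(\Tr X_N^m,\Tr X_N^n)
\]
exist for all $m$ and $n$;
\item[ii)] all joint cumulants of order at least three of the variables $\Tr X_N^n$ tend to zero.
\end{itemize}

Diaz and Mingo \cite[Theorem~6 and Proposition~12]{DM} gave a general way to pass from polynomials to polynomially bounded $C^1$ functions. They assume i), the inequality $\Var\Tr f(X_N)\le K\|f'\|_\infty^2$, and the tail bound $\bP(\|X_N\|>M)=o(N^{-8})$. They conclude that
\[
\lim_{N\to\infty}\Cov(\Tr f(X_N),\Tr g(X_N))=\int_{-M}^M\int_{-M}^M f'(x)g'(y)\,du(x,y)
\]
for some $u$ of bounded Fr\'echet variation. Under ii) they also obtain the central limit theorem (CLT).

Our first result, Theorem~\ref{thm:main}, replaces the tail bound by
\[
\liminf_{N\to\infty}\bP(\|X_N\|\le M)>0.
\]
For ensembles with a second-order limit distribution, all the conclusions above survive this change, on the same interval. Without ii), the representation holds on $[-M',M']$ if and only if $M'\ge\limsup_n\alpha_{n,n}^{1/2n}$. The covariances converge under a Carleman condition, which allows fluctuations of unbounded support. The proof rests on positivity. A sum over outlying eigenvalues vanishes with positive probability, so its variance controls its second moment. The second-order moments therefore supply the tail estimate that \cite{DM} has to assume.

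Our second result, Theorem~\ref{thm:poly}, treats self-adjoint polynomials in independent, randomly rotated ensembles, each satisfying our hypotheses and having a second-order limit distribution. The theorem of \cite{DM} cannot be applied to such a polynomial, because the variance inequality may be lost, even on adding a GUE matrix. We show that the limiting covariance is still a Fr\'echet integral, and that convergence and the CLT hold for polynomially bounded $C^s$ functions with $s>3/2$. By Theorem~\ref{thm:sharp}, convergence of the covariance can fail at $s=3/2$.

Extending a CLT from polynomials by a variance bound is a method of Anderson and Zeitouni \cite{AZ}; see also \cite{PS,Sh}. We use a dyadic decomposition of the test function, as Sosoe and Wong do \cite{SW}. For Wigner matrices, considerably rougher test functions can be treated \cite{SW,LS}, whereas our results concern the whole class defined by the hypotheses above. For polynomials in invariant ensembles, the case of polynomial test functions is due to Mingo, \'Sniady, and Speicher \cite{MSS}, and we use their theorem. The sum $A+UBU^*$ with deterministic $A$ and $B$ is studied in \cite{PS,BSX,DM}. Collins and Nagatsu \cite{CN} recently derived, from asymptotic expansions, CLTs for bounded $C^5$ functions of polynomials in Gaussian matrices and for $C^6$ functions of polynomials in Haar matrices. In Theorem~\ref{thm:poly} the spectra are random and only their linear statistics are assumed to concentrate. To handle this we prove a variance bound for nonlinear symmetric statistics, using a variant of Rio's inequality \cite{R}.

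Section~\ref{sec:prelim} fixes notation and lists the results we quote. The main theorems are stated in Section~\ref{sec:results}, and Section~\ref{sec:examples} tests their hypotheses on examples. Section~\ref{sec:spaces} determines which Fr\'echet integrals occur. The main proofs are in Section~\ref{sec:proofs}, followed by closing remarks in Section~\ref{sec:end}. The appendix proves Theorem~\ref{thm:sharp}.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
An \emph{ensemble} is a sequence of self-adjoint $N\times N$ random matrices $X_N$ with $\E\|X_N\|^k<\infty$ for all $k$ and $N$. Covariances are bilinear, and $\Var Y=\E|Y-\E Y|^2$. We put
\begin{gather*}
\rho_N(f,g)=\Cov(\Tr f(X_N),\Tr g(X_N)),\\
\sigma_N(f)=(\Var\Tr f(X_N))^{1/2},\qquad \sigma(f)=\limsup_{N\to\infty}\sigma_N(f).
\end{gather*}
Let $\cS$ be the space of polynomially bounded $C^1$ functions $\bR\to\bC$. Write $\|f\|_R=\sup_{|x|\le R}|f(x)|$ and $\|f\|_{1,R}=\|f\|_R+\|f'\|_R$. For $1<s<2$, the space $C^s$ consists of the $C^1$ functions for which
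\[
\|f\|_{s,R}=\|f\|_{1,R}+\sup_{-R\le x<y\le R}\frac{|f'(x)-f'(y)|}{|x-y|^{s-1}}
\]
is finite for every $R$. A \emph{cutoff for $(R,R')$} is a smooth $\chi:\bR\to[0,1]$ that equals $1$ on $[-R,R]$ and vanishes outside $(-R',R')$. The letters $C$ and $c$ denote positive constants independent of $N$.
\end{notation}

\subsection{Two Results from Analysis}

A function $u:[-M,M]^2\to\bR$ has \emph{bounded Fr\'echet variation} if the sums $\sum_{i,j}\epsilon_i\epsilon'_j\Delta_{ij}u$ are bounded uniformly over all grids and all signs $\epsilon_i,\epsilon_j'$. Here $\Delta_{ij}u$ is the mixed increment of $u$ over a cell of the grid. By Fr\'echet's theorem \cite{F} (see \cite[\S2.1]{DM}), the bounded bilinear forms on real $C([-M,M])$ are exactly the Riemann--Stieltjes limits $\iint h(x)k(y)\,du(x,y)$ with such $u$.

We use the Denjoy--Carleman theorem \cite[Theorem~1.3.8]{H} in the following form. Let $(D_k)$ be positive and log-convex with $\sum_kD_k^{-1/k}=\infty$. If $F$ is smooth on an interval, $|F^{(k)}|\le A^{k+1}D_k$ there for some $A$ and all $k$, and $F$ vanishes to infinite order at one point, then $F=0$.

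\subsection{Facts about Random Matrices}

\begin{itemize}
\item[\textbf{F1.}] Suppose that two independent families of ensembles each have a joint second-order limit distribution, and that one family is invariant under unitary conjugation. Then their union has a second-order limit distribution, in which the two families are free of second order \cite[Corollary~3.16]{MSS}.
\item[\textbf{F2.}] A function of $r$ independent $N\times N$ Haar unitaries that is $L$-Lipschitz for the Hilbert--Schmidt metric has variance at most $CL^2/N$ \cite{MM}.
\item[\textbf{F3.}] For self-adjoint $A$ and $B$, interlacing gives
\[
|\Tr f(A)-\Tr f(B)|\le\rank(A-B)\,\|f'\|_{L^1(\bR)}.
\]
\item[\textbf{F4.}] Let $G_N$ be a GUE matrix with entries of variance $1/N$. This ensemble has a second-order limit distribution, $\|G_N\|\to2$ in every $L^p$, and $\bP(\|G_N\|>3)$ is exponentially small. For deterministic self-adjoint $A$, the Gaussian Poincar\'e inequality gives $\Var\Tr f(A+G_N)\le\|f'\|_\infty^2$. See \cite{MS,PS}.
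\end{itemize}

\section{CLT for Linear Statistics without a Tail Bound}\label{sec:results}

The hypotheses of \cite{DM} are the following.
\begin{itemize}
\item[\textbf{A0.}] All the limits $\alpha_n$ and $\alpha_{m,n}$ exist.
\item[\textbf{A1.}] $N^8\,\bP(\|X_N\|>M)\to0$ for some $M>0$.
\item[\textbf{A2.}] For some $K$, $\sigma_N(f)^2\le K\|f'\|_\infty^2$ for all $N$ and all $f\in C^1(\bR)$.
\end{itemize}
We replace them by these.
\begin{itemize}
\item[\textbf{B0.}] All the limits $\alpha_{m,n}$ exist.
\item[\textbf{B1.}] $\liminf_N\bP(\|X_N\|\le M_0)>0$ for some $M_0>0$.
\item[\textbf{B2.}] $\sup_N\sigma_N(f)<\infty$ for each compactly supported $f\in C^1(\bR)$.
\end{itemize}
The essential change is from A1 to B1. Condition B2 is necessary for the covariances to converge on $\cS$. We set
\[
\beta=\limsup_{n\to\infty}\alpha_{n,n}^{1/(2n)}\in[0,\infty],
\]
and we consider the Carleman condition
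\begin{equation}\label{eq:carleman}
\sum_{k\ge1}(1+\alpha_{2k,2k})^{-1/(4k)}=\infty,
\end{equation}
which holds whenever $\beta<\infty$.

\begin{theorem}\label{thm:main}
Let $(X_N)_N$ satisfy B0, B1, and B2. Then A2 holds. Let $K$ be any constant for which it does.
\begin{itemize}
\item[$(a)$] If \eqref{eq:carleman} holds, then $\rho(f,g)=\lim_N\rho_N(f,g)$ exists for all $f,g\in\cS$, and $\rho$ is determined by the numbers $\alpha_{m,n}$.
\item[$(b)$] Let $0<M<\infty$. If $\beta\le M$, there is $u:[-M,M]^2\to\bR$ of bounded Fr\'echet variation such that, for all $f,g\in\cS$,
\begin{gather}
|\rho(f,g)|\le K\|f'\|_M\|g'\|_M,\label{eq:bound}\\
\rho(f,g)=\int_{-M}^M\int_{-M}^Mf'(x)g'(y)\,du(x,y).\label{eq:rep}
\end{gather}
If $\beta>M$, then \eqref{eq:bound} and \eqref{eq:rep} fail on polynomials, for every $K$ and $u$.
\item[$(c)$] If $\liminf_NN^2\,\bP(\|X_N\|>M_0)=0$, then $\beta\le M_0$.
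\item[$(d)$] If $(X_N)_N$ has a second-order limit distribution, then $\beta\le M_0$, and for every real $f\in\cS$,
\begin{equation}\label{eq:clt}
\Tr f(X_N)-\E\Tr f(X_N)\Rightarrow\mathcal N(0,\rho(f,f)).
\end{equation}
\end{itemize}
\end{theorem}

Parts $(a)$--$(c)$, with $M_0=M$, contain \cite[Theorem~6]{DM} with the same interval and the same constant. Part $(d)$ contains \cite[Proposition~12]{DM}. Section~\ref{sec:examples} shows that neither B1 nor \eqref{eq:carleman} can be omitted from $(a)$, and that the factor $N^2$ in $(c)$ is optimal.

We turn to several matrices.

\begin{theorem}\label{thm:poly}
Let $(X_N^{(1)})_N,\dots,(X_N^{(r)})_N$ be independent ensembles, each satisfying B1 and B2 and having a second-order limit distribution. Let $U_1,\dots,U_r$ be Haar unitaries, independent of each other and of these ensembles. For a self-adjoint non-commutative polynomial $P$, put
\[
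Z_N=P(U_1X_N^{(1)}U_1^*,\dots,U_rX_N^{(r)}U_r^*).
\]
Let $3/2<s<2$. Then, for all $f,g\in\cS\cap C^s$, the limit
\[
\rho(f,g)=\lim_{N\to\infty}\Cov(\Tr f(Z_N),\Tr g(Z_N))
\]
exists. It satisfies \eqref{eq:bound} and \eqref{eq:rep} for some $K$, $M$, and $u$ independent of $f$ and $g$. The CLT \eqref{eq:clt} holds for $Z_N$ and every real $f\in\cS\cap C^s$.
\end{theorem}

Although this limit is continuous in the $C^1$ norm, the extra half derivative is needed for convergence.

\begin{theorem}\label{thm:sharp}
There is an ensemble $(X_N)_N$ with $\|X_N\|\le6$, satisfying A2 and having a second-order limit distribution, with the following properties. Let $Z_N=X_N+G_N$, where $G_N$ is an independent GUE matrix.
\begin{itemize}
\item[$(a)$] Along a subsequence, $\Var\Tr e^{it_NZ_N}\ge c\,t_N^3$ for some $t_N\to\infty$. In particular, $(Z_N)_N$ does not satisfy A2.
\item[$(b)$] There is a bounded real $f\in C^{3/2}$ such that $\Var\Tr f(Z_N)$ does not converge.
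\end{itemize}
\end{theorem}

Question Q2 of \cite{DM} asks whether $X_N+U_NY_NU_N^*$ satisfies A2 when $X_N$ and $Y_N$ satisfy A0--A2. Since the GUE is unitarily invariant, part $(a)$ shows that it need not.

\section{Examples of Random Matrix Ensembles}\label{sec:examples}

\subsection{Example 1: GUE with a Random Spike}

Let $X_N=G_N+\eta e_1e_1^*$, where $\eta$ is an independent standard Gaussian variable. Then B1 holds, but $\liminf_N\bP(\|X_N\|>M)>0$ for every $M$, so A1 fails. The conditional mean of $\Tr f(X_N)$ given $\eta$ is $\|f'\|_\infty$-Lipschitz in $\eta$. Together with F4, this gives A2 with $K=2$.

The difference $\Tr X_N^n-\Tr G_N^n$ is a fixed polynomial in $\eta$ and the entries $(G_N^j)_{11}$, and these entries converge to constants in every $L^p$. The difference is at most $n(\|G_N\|+|\eta|)^n$ in modulus. So it converges in $L^2$ to a function of $\eta$ bounded by $n(2+|\eta|)^n$. Hence B0 holds with $\alpha_{n,n}\le(Cn)^n$. This implies \eqref{eq:carleman}, and Theorem~\ref{thm:main}$(a)$ applies.

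Now include the spike only with probability $p_N\to0$. The same differences tend to zero in every $L^p$, so the ensemble has a second-order limit distribution and parts $(b)$ and $(d)$ apply. Here $\bP(\|X_N\|>M)\ge c_Mp_N$ for every $M$, and $p_N$ may decay arbitrarily slowly.

\subsection{Example 2: Slowly Growing Norms}

Let $0\le R_N\to\infty$. We show that B1 cannot be replaced by $\|X_N\|\le R_N$. Put $x_0=0$, $c_0=1$, and
\[
x_j=2^j,\qquad c_j=-\prod_{1\le l\le k,\ l\ne j}(1-2^{j-l})^{-1}\qquad(1\le j\le k).
\]
Coefficients of this kind appear in Seeley's extension operator \cite{Se}. By Lagrange interpolation, $\sum_{j=0}^kc_jh(x_j)=0$ for every polynomial $h$ of degree less than $k$. Also $|c_j|\le4\prod_{d=1}^{j-1}(2^d-1)^{-1}$, so $\sum_j|c_j|\le C$ uniformly in $k$.

For large even $N$, let $n=\lfloor\sqrt N\rfloor$, and let $k\to\infty$ so slowly that $2^k+C\le\min(R_N,\log N)$. Let $\omega$ be a uniform random sign. Take $X_N$ diagonal, with $n$ copies of each $x_j+\omega c_j/n$ and all other entries zero. For the remaining $N$, take $X_N=0$. In the first case the centered linear statistic is $\omega\Lambda_N(f)$, where
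\[
\Lambda_N(f)=\frac n2\sum_{j=0}^k\bigl(f(x_j+c_j/n)-f(x_j-c_j/n)\bigr).
\]
Since $|\Lambda_N(f)|\le C\|f'\|_\infty$, A2 holds. For a polynomial $p$, Taylor's formula gives $\Lambda_N(p)=O((\log N)^{\deg p}/n)$. So the ensemble has a second-order limit distribution with all $\alpha_{m,n}=0$. However, $\Lambda_N(f)\to f'(0)$ for $f\in C_c^\infty((-1,1))$. Thus $\sigma_N(f)$ does not converge if $f'(0)\ne0$.

\subsection{Example 3: Tails of Order $N^{-2}$}

Choose two different laws on $(0,\infty)$ with the same finite moments, such as the lognormal law and one of its Stieltjes perturbations. Let $\eta_N$ have the first law for even $N$ and the second for odd $N$. Let $X_N=\eta_NI$ with probability $N^{-2}$, and $X_N=0$ otherwise. For $f,g\in\cS$ vanishing at $0$,
\[
\rho_N(f,g)=\E f(\eta_N)g(\eta_N)-N^{-2}\,\E f(\eta_N)\,\E g(\eta_N).
\]
So A0 and A2 hold, and $\bP(X_N\ne0)=N^{-2}$. Since the two laws differ, $\rho_N(f,g)$ fails to converge for some $f,g\in C_c^\infty((0,\infty))$. Hence \eqref{eq:carleman} cannot be omitted from part $(a)$, and a tail of order $N^{-2}$ is not enough in part $(c)$.

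\section{Realizing Analytic Second-Order Probability Spaces}\label{sec:spaces}

An analytic second-order non-commutative probability space, in the sense of \cite{DM}, is given by a probability measure $\mu$ on $[-M,M]$ and a form $\rho$ as in \eqref{eq:rep}. Call it \emph{positive} if $\rho$ is symmetric and $\rho(f,f)\ge0$ for all real $f$. Every limit of covariances has these two properties. The next theorem gives the converse, and so answers Question Q1 of \cite{DM}.

\begin{theorem}\label{thm:converse}
Let $(\mu,\rho)$ be a positive analytic space on $[-M,M]$. There is an ensemble with $\|X_N\|\le M$, satisfying A2 and having a second-order limit distribution, whose limiting eigenvalue distribution is $\mu$ and whose limiting covariance is $\rho$.
\end{theorem}

\begin{proof}
Write $\rho(f,g)=\Phi(f',g')$, where $0\le\Phi(h,h)\le K\|h\|_M^2$ for real $h$. Put $k=\lfloor N^{1/5}\rfloor$ and $n=\lfloor N^{1/2}\rfloor$. Divide $[-M,M]$ into $k$ equal intervals, with midpoints $x_1<\dots<x_k$. Let $(\phi_j)$ be a nonnegative continuous partition of unity with $\phi_j$ supported within $2M/k$ of $x_j$. By positivity, there is a centered Gaussian vector $(\gamma_j)$ with covariances $\Phi(\phi_j,\phi_l)$.

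Choose a smooth $\theta:\bR\to[-M,M]$ that is the identity near $[x_1,x_k]$ and satisfies $|\theta'|\le1$ and $|\theta''|\le Ck$. Let $X_N$ be diagonal, with $n$ copies of each $\theta(x_j+\gamma_j/n)$. Take the other $N-nk$ entries deterministic, with empirical distribution tending to $\mu$. Since $nk=o(N)$, the limiting eigenvalue distribution is $\mu$.

For real $f$, the derivative of $\Tr f(X_N)$ in $\gamma_j$ is $d_j=(f\circ\theta)'(x_j+\gamma_j/n)$. The Gaussian Poincar\'e inequality gives
\[
\sigma_N(f)^2\le\E\,\Phi\Bigl(\sum_jd_j\phi_j,\sum_jd_j\phi_j\Bigr)\le K\|f'\|_\infty^2.
\]
Splitting a complex $f$ into real and imaginary parts, we obtain A2.

For a real polynomial $p$, Taylor's formula gives
\[
\Tr p(X_N)=\text{constant}+\sum_jp'(x_j)\gamma_j+O\Bigl(\frac kn\sum_j\gamma_j^2\Bigr).
\]
The error is $O(k^2/n)=o(1)$ in every $L^q$. The middle term is Gaussian. Its variance tends to $\rho(p,p)$, because $\sum_jp'(x_j)\phi_j\to p'$ uniformly. So the ensemble has a second-order limit distribution, with covariance $\rho$ on polynomials. Theorem~\ref{thm:main} extends this identity to $\cS$.
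\end{proof}

Diaz and Mingo asked Q2 in order to define a second-order free convolution. That operation exists despite Theorem~\ref{thm:sharp}.

\begin{corollary}
Suppose $x_1$ and $x_2$ are free of second order, and their distributions are given by positive analytic spaces. Then so is the distribution of $x_1+x_2$.
\end{corollary}

\begin{proof}
Realize the two spaces by independent ensembles using Theorem~\ref{thm:converse}, and let $Z_N$ be their randomly rotated sum. By F1, the second-order limit distribution of $Z_N$ is that of $x_1+x_2$. Its first-order part is a free convolution of compactly supported measures. Its second-order part is a limit of covariances, and has the form \eqref{eq:rep} by Theorem~\ref{thm:poly}.
\end{proof}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:poly}}\label{sec:proofs}

\subsection{Outliers and Polynomial Approximation}

To serve both theorems, we fix $s\in[1,2)$. In this subsection we assume B0, B1, and the following condition.
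\begin{itemize}
\item[\textbf{B2}$_s$\textbf{.}] For every $R$ there is $C_R$ such that $\sigma_N(f)\le C_R\|f\|_{s,R}$ for all $N$ and all $f\in C^s$ supported in $[-R,R]$.
\end{itemize}
Each $\sigma_N$ is a continuous seminorm on the Banach space of $C^1$ functions supported in $[-R,R]$. So B2 implies B2$_1$, by the uniform boundedness principle.

Fix $\delta>0$ such that $\bP(\|X_N\|\le M_0)\ge\delta$ for large $N$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $X_N$. For $R>M_0$ and $k\ge0$, put
\[
T_{N,k}(R)=\sum_{i:\,|\lambda_i|>R}|\lambda_i|^k,\qquad m_k(R)=\limsup_{N\to\infty}\|T_{N,k}(R)\|_{L^2}.
\]
Two applications of the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:convex}
\|T_{N,k}(R)\|_{L^2}^2\le\|T_{N,k-j}(R)\|_{L^2}\|T_{N,k+j}(R)\|_{L^2}\qquad(0\le j\le k).
\end{equation}
If $\chi$ is a cutoff for $(M_0,R)$, then B2$_s$ gives
\begin{equation}\label{eq:vn}
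\sigma_N(\chi x^n)\le v_n(R):=C(1+n)^2R^n,
\end{equation}
where $C$ depends on $R$ but not on $n$. Next let $R'>R$, and split $f\in C^s$ using a cutoff for $(R,R')$. For every $k$ we obtain
\begin{equation}\label{eq:split}
\sigma_N(f)\le C\|f\|_{s,R'}+\|T_{N,k}(R)\|_{L^2}\sup_{|x|>R}\frac{|f(x)|}{|x|^k},
\end{equation}
where $C$ depends on $R$ and $R'$ but not on $f$ or $k$.

The following lemma takes the place of A1. We set $\alpha_{0,0}=0$.

\begin{lemma}\label{lem:outliers}
For $R>M_0$, every $m_k(R)$ is finite, and
\begin{equation}\label{eq:outliers}
m_{2k}(R)\le\delta^{-1/2}\bigl(\alpha_{2k,2k}^{1/2}+v_{2k}(R)\bigr).
\end{equation}
If $R>\max(M_0,\beta)$, then $m_k(R)=0$ for every $k\ge0$.
\end{lemma}

\begin{proof}
Let $\chi$ be a cutoff for $(M_0,R)$, and put $W=\sum_i(1-\chi(\lambda_i))\lambda_i^{2k}$. Then $W\ge T_{N,2k}(R)$, and $W=0$ when $\|X_N\|\le M_0$. For large $N$ it follows that
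\[
(\E W)^2\le\bP(W\ne0)\,\E W^2\le(1-\delta)\,\E W^2.
\]
Therefore
\[
\delta\,\E W^2\le\Var W\le\bigl(\sigma_N(x^{2k})+\sigma_N(\chi x^{2k})\bigr)^2.
\]
This proves \eqref{eq:outliers}. Finiteness for odd indices follows from \eqref{eq:convex}.

For the last claim, choose $R_1$ with $\max(M_0,\beta)<R_1<R$. If $2j\ge k$, then $T_{N,k}(R)\le R^{k-2j}T_{N,2j}(R_1)$. For large $j$ we have $\alpha_{2j,2j}^{1/2}\le R_1^{2j}$, so \eqref{eq:outliers} yields
\[
m_k(R)\le CR^k(1+j)^2(R_1/R)^{2j}.
\]
Now let $j\to\infty$.
\end{proof}

\begin{lemma}\label{lem:beta}
Suppose that $\liminf_NN^2\,\bP(\|X_N\|>M_0)=0$, or that the ensemble has a second-order limit distribution. Then $\beta\le M_0$.
\end{lemma}

\begin{proof}
Fix $R'>R>M_0$. In the first case, $T_{N,0}(R)\le N\mathbf 1_{\{\|X_N\|>M_0\}}$ tends to zero in $L^2$ along a subsequence. By \eqref{eq:convex} with $j=k$ and Lemma~\ref{lem:outliers}, so does every $T_{N,k}(R)$. Apply \eqref{eq:split} to $x^n$ along this subsequence. It gives $\alpha_{n,n}^{1/2}\le C(1+n)^2(R')^n$, and hence $\beta\le R'$.

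In the second case, fix $n$ with $\alpha_{n,n}>0$, and let $\chi$ be a cutoff for $(M_0,R)$. Let $S_N$ and $S_N'$ be the centered linear statistics of $x^n$ and $\chi x^n$. On the event $\|X_N\|\le M_0$ they differ by a deterministic number $c_N$. Put $h=v_n(R)\sqrt{2/\delta}$. Chebyshev's inequality gives $\bP(|S_N'|>h)\le\delta/2$, and so
\[
\bP(|S_N-c_N|\le h)\ge\delta/2
\]
for large $N$. On the other hand, $S_N\Rightarrow\mathcal N(0,\alpha_{n,n})$ by the method of moments, and the distribution functions converge uniformly. Thus $\delta/2\le2h/\sqrt{2\pi\alpha_{n,n}}$. This means $\alpha_{n,n}^{1/2}\le Cv_n(R)$ with $C$ independent of $n$, so $\beta\le R$.

In both cases, let $R$ and $R'$ decrease to $M_0$.
\end{proof}

Let $\cS_s$ consist of the functions in $\cS\cap C^s$ that are limits of polynomials in $\|\cdot\|_{s,R}$ for every $R$. By mollification and the Weierstrass theorem, $\cS_1=\cS$, and $\cS\cap C^{s'}\subset\cS_s$ for $s<s'<2$. By \eqref{eq:split} and Lemma~\ref{lem:outliers}, $\sigma$ is a finite seminorm on $\cS_s$. The next proof adapts the classical quasi-analytic argument for Carleman's criterion.

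\begin{lemma}\label{lem:density}
Assume \eqref{eq:carleman}. Then polynomials are dense in $(\cS_s,\sigma)$, and $\rho(f,g)=\lim_N\rho_N(f,g)$ exists for all $f,g\in\cS_s$. If the ensemble has a second-order limit distribution, then \eqref{eq:clt} holds for all real $f\in\cS_s$.
\end{lemma}

\begin{proof}
Fix $R'>R>M_0$ and write $m_k=m_k(R)$. Say that $f_n\to f$ \emph{boundedly} if $\|f_n-f\|_{s,B}\to0$ for every $B$ and all the $|f_n|$ are bounded by one polynomial. In that case $\sigma(f_n-f)\to0$. To see this, use \eqref{eq:split} with $k$ larger than the degree of that polynomial.

Let $\ell$ be a linear functional on $\cS_s$ that satisfies $|\ell|\le\sigma$ and vanishes on polynomials. By the Hahn--Banach theorem, density follows once we show that $\ell=0$.

Put $F(t)=\ell(e^{itx})$. Difference quotients in $t$ converge boundedly, so $F$ is smooth and $F^{(k)}(t)=\ell((ix)^ke^{itx})$. In particular $F^{(k)}(0)=0$ for all $k\ge0$. On each bounded interval, \eqref{eq:split} gives
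\[
|F^{(k)}(t)|\le C(1+|t|+k)^2(R')^k+m_k\le A^{k+1}(1+m_k)
\]
for some $A$. The sequence $(1+m_k)$ is log-convex by \eqref{eq:convex}. By \eqref{eq:outliers}, we have $1+m_{2k}\le C^{2k}(1+\alpha_{2k,2k})^{1/2}$ for $k\ge1$. Hence \eqref{eq:carleman} implies $\sum_k(1+m_k)^{-1/k}=\infty$. The Denjoy--Carleman theorem shows that $F=0$.

Every $f\in C_c^\infty(\bR)$ is a bounded limit of Riemann sums of its Fourier inversion integral, so $\ell(f)=0$. For general $f\in\cS_s$, choose polynomials $p_n$ with $\|p_n-f\|_{s,n+1}\le1/n$, and cutoffs $\chi_n$ for $(n,n+1)$. Then $\chi_np_n\to f$ boundedly. Thus $\ell=0$.

For polynomials $p$ and $q$ we have
\[
|\rho_N(f,g)-\rho_N(p,q)|\le\sigma_N(f-p)\sigma_N(g)+\sigma_N(p)\sigma_N(g-q).
\]
By density and B0, the sequence $\rho_N(f,g)$ is therefore Cauchy.

Finally, a real $f$ can be approximated in $\sigma$ by real polynomials $p$, by taking real parts. At a point $t$, the characteristic functions of the centered statistics of $f$ and $p$ differ by at most $|t|\sigma_N(f-p)$. Under a second-order limit distribution, the characteristic function for $p$ tends to $e^{-t^2\sigma(p)^2/2}$. Letting $p$ approach $f$ proves \eqref{eq:clt}.
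\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
Take $s=1$. Each $T_{N,1}(R)$ lies in $L^2$, so Lemma~\ref{lem:outliers} gives $\sup_N\|T_{N,1}(R)\|_{L^2}<\infty$. Applying \eqref{eq:split} with $k=1$ to $f-f(0)$ proves A2.

The convergence in $(a)$ is Lemma~\ref{lem:density}. If two ensembles satisfying B0--B2 have the same $\alpha_{m,n}$, use one for even $N$ and the other for odd $N$. The result again satisfies B0--B2, so the two limits agree. Parts $(c)$ and $(d)$ follow from Lemmas~\ref{lem:beta} and~\ref{lem:density}.

For $(b)$, suppose that $\beta\le M$. Fix $g\in\cS$ and put $\ell(f)=\rho(f,g)$. By Lemma~\ref{lem:outliers} and \eqref{eq:split}, there is $R'>\beta$ with $|\ell(f)|\le C\|f\|_{1,R'}$ for all $f\in\cS$. So $H(z)=\ell((z-x)^{-1})$ is analytic on $\bC\setminus\bR$. For $|z|>R'$ it equals $\sum_n\ell(x^n)z^{-n-1}$. Since $|\ell(x^n)|\le\sigma(g)\alpha_{n,n}^{1/2}$, this series converges for $|z|>\beta$. Hence $H$ extends analytically across $\bR\setminus[-\beta,\beta]$.

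Let $\phi\in C_c^\infty(\bR\setminus[-\beta,\beta])$. Its Poisson integrals converge to $\phi$ in $\|\cdot\|_{1,R'}$, so
\[
\ell(\phi)=\lim_{y\downarrow0}\frac1{2\pi i}\int\phi(t)\bigl(H(t-iy)-H(t+iy)\bigr)\,dt=0.
\]
By approximation, $\rho(f,g)=0$ whenever $f\in\cS$ vanishes near $[-\beta,\beta]$. By symmetry, the same holds for $g$.

Given $M'>M$, replace $f$ and $g$ by the $C^1$ functions that agree with them on $[-M',M']$ and are affine on the two remaining half-lines. This does not change $\rho(f,g)$, and A2 gives $|\rho(f,g)|\le K\|f'\|_{M'}\|g'\|_{M'}$. Letting $M'\downarrow M$ proves \eqref{eq:bound}. Thus $(f',g')\mapsto\rho(f,g)$ is a well-defined bounded bilinear form on $C([-M,M])$, real on real functions. As in \cite{DM}, Fr\'echet's theorem now gives \eqref{eq:rep}.

Conversely, either \eqref{eq:bound} or \eqref{eq:rep} implies $\alpha_{n,n}\le Cn^2M^{2n-2}$, and hence $\beta\le M$.
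\end{proof}

\subsection{Nonlinear Statistics}

Averaging $\Tr f(Z_N)$ over the unitaries leaves a nonlinear symmetric function of the spectra. The next lemma bounds its variance using linear statistics alone. Step~1 is a truncated form of Rio's comparison of the Wasserstein and Zolotarev distances \cite{R}. Step~3 is a Fourier estimate of the kind used for these distances by Bobkov and Ledoux \cite{BL}.

\begin{lemma}\label{lem:nonlinear}
Let $\lambda$ be a random vector in $[-R,R]^N$ such that $\Var\sum_ig(\lambda_i)\le K\|g'\|_\infty^2$ for all $g\in C^1(\bR)$. Let $\Psi$ be a real symmetric $C^2$ function on this cube. Suppose that $|\partial_i\Psi|\le a$ for all $i$ and that the Hessian of $\Psi$ has operator norm at most $b$. Then
\[
\Var\Psi(\lambda)\le324\,Ka(a+Rb).
\]
\end{lemma}

\begin{proof}
We may assume $a,b>0$. Let $\mathcal G$ be the set of real $C^1$ functions $g$ such that $|g'|\le a$ and $g'$ is $b$-Lipschitz. For $x$ and $y$ in the cube, put
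\[
d(x,y)=\sup_{g\in\mathcal G}\Bigl|\sum_i\bigl(g(x_i)-g(y_i)\bigr)\Bigr|.
\]
By symmetry we may arrange the coordinates of $x$ and $y$ in increasing order. Put $\delta_i=|x_i-y_i|$ and $Q=\sum_i\min(a\delta_i,b\delta_i^2)$.

\emph{Step 1: $Q\le4d(x,y)$.} Let $O_+$ be the union of the intervals $(y_i,x_i)$ with $y_i<x_i$, and let $O_-$ be the union of the intervals $(x_j,y_j)$ with $x_j<y_j$. These open sets are disjoint, since a common point would give $y_i<y_j$ and $x_j<x_i$. Hence the formula
\[
g'(t)=\min\bigl(a,b\dist(t,O_+^c)\bigr)-\min\bigl(a,b\dist(t,O_-^c)\bigr)
\]
defines an element $g$ of $\mathcal G$. For each $i$,
\[
g(x_i)-g(y_i)\ge\int_0^{\delta_i}\min\bigl(a,bv,b(\delta_i-v)\bigr)\,dv\ge\frac{\delta_i}2\min\Bigl(a,\frac{b\delta_i}2\Bigr),
\]
where the last step uses concavity of the integrand. Summing over $i$ proves the claim.

\emph{Step 2: $|\Psi(x)-\Psi(y)|\le9d(x,y)$.} Exchanging $y_i$ and $y_j$ exchanges the corresponding coordinates of $\nabla\Psi(y)$. Since $\nabla\Psi$ is $b$-Lipschitz, it follows that
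\[
|\partial_i\Psi(y)-\partial_j\Psi(y)|\le b|y_i-y_j|.
\]
By linear interpolation there is $g\in\mathcal G$ with $g'(y_i)=\partial_i\Psi(y)$ for all $i$. Put $\Theta(z)=\Psi(z)-\sum_ig(z_i)$. Then $\nabla\Theta(y)=0$, the gradient of $\Theta$ is $2b$-Lipschitz, and $|\partial_i\Theta|\le2a$.

Pass from $y$ to $x$ in two moves. First change the coordinates with $b\delta_i\le a$. This changes $\Theta$ by at most the sum of $b\delta_i^2$ over those coordinates. Then change the others, at a cost of at most $2a\delta_i$ each. Thus $|\Theta(x)-\Theta(y)|\le2Q\le8d(x,y)$, which gives the claim.

\emph{Step 3.} Let $\lambda'$ be an independent copy of $\lambda$. For $k\ge0$, put
\[
\gamma_k=\frac{\pi k}{2R},\qquad e_k(t)=\cos(\gamma_k(t+R)),\qquad\eta_k=\sum_i\int_{\lambda_i'}^{\lambda_i}e_k(t)\,dt.
\]
The hypothesis gives $\E\eta_k^2\le2K$. For $g\in\mathcal G$, expand $g'=\sum_kc_ke_k$ on $[-R,R]$. Parseval's identity, applied to $g'$ and $g''$, gives $\sum_kc_k^2\le2a^2$ and $\sum_k\gamma_k^2c_k^2\le2b^2$.

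Set $w_k=a^{-2}+\gamma_k^2b^{-2}$, so that $\sum_kw_kc_k^2\le4$. Since $\sum_i(g(\lambda_i)-g(\lambda_i'))=\sum_kc_k\eta_k$, the Cauchy--Schwarz inequality gives $d(\lambda,\lambda')^2\le4\sum_k\eta_k^2/w_k$. Comparison with an integral gives $\sum_k1/w_k\le a^2+Rab$. Therefore
\[
\Var\Psi(\lambda)=\tfrac12\E\bigl(\Psi(\lambda)-\Psi(\lambda')\bigr)^2\le\tfrac{81}2\cdot8K(a^2+Rab).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:poly}]
By F1 and induction on $r$, the ensemble $(Z_N)_N$ has a second-order limit distribution.

\emph{Step 1: truncation.} Choose $R_0$ larger than the constants $M_0$ of all $r$ ensembles, and put $R=R_0+1$. Let $\theta:\bR\to[-R,R]$ be smooth, with $|\theta'|\le1$ and $\theta(x)=x$ on $[-R_0,R_0]$. Put $\hat X_N^{(j)}=\theta(X_N^{(j)})$, and define $\hat Z_N$ from these matrices in the same way as $Z_N$. By Theorem~\ref{thm:main}, there is $K_0$ with
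\begin{equation}\label{eq:hatA2}
\Var\Tr g(\hat X_N^{(j)})\le K_0\|g'\|_R^2\qquad(g\in C^1(\bR)).
\end{equation}
By Lemmas~\ref{lem:outliers} and~\ref{lem:beta}, each ensemble has $m_k(R_0)=0$ for all $k$. Also $\rank(Z_N-\hat Z_N)\le C\sum_j\rank(X_N^{(j)}-\hat X_N^{(j)})$. Hence, in $L^2$,
\begin{equation}\label{eq:trunc}
\rank(Z_N-\hat Z_N)\to0,\qquad\Tr(X_N^{(j)})^k-\Tr(\hat X_N^{(j)})^k\to0.
\end{equation}
Let $M>0$ bound the norm of $P$ on all tuples of matrices of norm at most $R$. By independence, $(Z_N)_N$ satisfies B1 with constant $M$.

\emph{Step 2: a variance bound.} We claim that
\begin{equation}\label{eq:mult}
\Var\Tr f(\hat Z_N)\le C\|f'\|_M\bigl(\|f'\|_M+\|f''\|_M\bigr)\qquad(f\in C^2(\bR)).
\end{equation}
By approximation it suffices to treat a real polynomial $f$. Put $a=\|f'\|_M$ and $b=\|f''\|_M$. For $x=(x_1,\dots,x_r)$ with $x_j\in[-R,R]^N$, let
\[
Z(x)=P\bigl(U_1\diag(x_1)U_1^*,\dots,U_r\diag(x_r)U_r^*\bigr),\qquad\Psi_N(x)=\E\Tr f(Z(x)).
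\]
Then $\Psi_N$ is symmetric in each block $x_j$. Let $\lambda$ be the list of the spectra of the $\hat X_N^{(j)}$. By invariance of Haar measure, $\hat Z_N$ has the same law as $Z(\lambda)$. For fixed $x$, the function $\Tr f(Z(x))$ is $Ca\sqrt N$-Lipschitz in the unitaries. So F2 gives
\begin{equation}\label{eq:total}
\Var\Tr f(\hat Z_N)\le Ca^2+\Var\Psi_N(\lambda).
\end{equation}

Let dots denote derivatives in a direction $v\in\bR^{rN}$, and let $|v|$ be the Euclidean norm. H\"older's inequality for Schatten norms gives
\[
\|\dot Z\|_{S^1}\le C\sum_{j,i}|v_{ji}|,\qquad\|\dot Z\|_{S^2}\le C|v|,\qquad\|\ddot Z\|_{S^1}\le C|v|^2.
\]
The first derivative of $\Tr f(Z)$ is $\Tr(f'(Z)\dot Z)$. In an eigenbasis of $Z$, with eigenvalues $z_k$, the second derivative is
\[
\Tr\bigl(f'(Z)\ddot Z\bigr)+\sum_{k,l}\frac{f'(z_k)-f'(z_l)}{z_k-z_l}|\dot Z_{kl}|^2,
\]
where the quotient means $f''(z_k)$ if $z_k=z_l$. Consequently
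\begin{equation}\label{eq:derivs}
|\partial_{ji}\Psi_N|\le Ca,\qquad\|\nabla^2\Psi_N\|\le C(a+b).
\end{equation}
The blocks of $\lambda$ are independent. We may therefore use the Efron--Stein inequality, and apply Lemma~\ref{lem:nonlinear} in each block by means of \eqref{eq:hatA2}. This gives $\Var\Psi_N(\lambda)\le Ca(a+b)$ and proves \eqref{eq:mult}.

\emph{Step 3: convergence and the CLT.} Fix $s_0\in(3/2,s)$, and let $f\in C^{s_0}$ be supported in $[-B,B]$ with $\|f\|_{s_0,B}\le1$. Mollify $f$ at the scales $2^{-k}$ and take successive differences. This gives a uniformly convergent series $f=\sum_{k\ge0}f_k$ with
\[
\|f_k'\|_\infty\le C2^{k(1-s_0)},\qquad\|f_k''\|_\infty\le C2^{k(2-s_0)}.
\]
By \eqref{eq:mult}, the standard deviation of $\Tr f(\hat Z_N)$ is at most $C\sum_k2^{k(3/2-s_0)}<\infty$. By F3 and \eqref{eq:trunc}, the ensemble $(Z_N)_N$ then satisfies B2$_{s_0}$.

Lemma~\ref{lem:beta} now gives $\beta\le M$ for $(Z_N)_N$. Lemma~\ref{lem:density} gives convergence and the CLT on $\cS_{s_0}$, which contains $\cS\cap C^s$. Moreover, Lemma~\ref{lem:outliers} and \eqref{eq:split} show that the seminorm of this ensemble satisfies
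\begin{equation}\label{eq:local}
\sigma(f)\le C\|f\|_{s_0,M+2}\qquad(f\in\cS_{s_0}).
\end{equation}

\emph{Step 4: the $C^1$ bound for the limit.} Let $f$ again be a real polynomial, with $a=\|f'\|_M$. We show that
\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}\Var\Psi_N(\lambda)\le Ca^2,
\end{equation}
with $C$ independent of $f$. The $O$ and $o$ terms below may depend on $f$.

The function $\Psi_N$ is a polynomial, symmetric in each block, of degree at most some $d$ independent of $N$. Hence $\Psi_N(x)=N\Phi_N(\mathbf p(x))$, where
\[
\mathbf p(x)=\Bigl(\frac1N\sum_ix_{ji}^k\Bigr)_{1\le j\le r,\ 1\le k\le d}
\]
and $\Phi_N$ is a polynomial of degree at most $d$ in $rd$ variables.

The coefficients of $\Phi_N$ are bounded in $N$. Suppose they are not. Divide by the largest modulus of a coefficient and pass to a subsequence, obtaining a nonzero limiting polynomial. Since $|\Phi_N(\mathbf p(x))|\le\|f\|_M$, this polynomial vanishes at the moment vector of every $r$-tuple of probability measures on $[-R,R]$. These vectors form a set with nonempty interior, which is a contradiction.

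Put $\bar{\mathbf p}=\E\mathbf p(\lambda)$, $V_N=N|\mathbf p(\lambda)-\bar{\mathbf p}|$, and $h_j(t)=\sum_k\partial_{jk}\Phi_N(\bar{\mathbf p})\,t^k$. Taylor's formula gives
\begin{equation}\label{eq:linear}
\Psi_N(\lambda)=\text{constant}+\sum_j\Tr h_j(\hat X_N^{(j)})+O(V_N^2/N).
\end{equation}
The centered traces of powers of $X_N^{(j)}$ are bounded in $L^4$, because their cumulants converge. By \eqref{eq:trunc}, the variables $V_N^2$ are therefore uniformly integrable. Also $V_N/N$ is bounded and tends to zero in probability. So the error in \eqref{eq:linear} tends to zero in $L^2$.

Since $V_N/N\to0$ in probability, there are deterministic points $y\in[-R,R]^{rN}$ with $\mathbf p(y)-\bar{\mathbf p}\to0$. Replace the coordinate $y_{j1}$ by an arbitrary $t\in[-R,R]$, and call the result $y^t$. This changes $\mathbf p$ by $O(1/N)$. Hence, uniformly in $t$,
\[
\partial_{j1}\Psi_N(y^t)=\sum_k\partial_{jk}\Phi_N(\mathbf p(y^t))\,kt^{k-1}=h_j'(t)+o(1).
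\]
By \eqref{eq:derivs}, $\|h_j'\|_R\le Ca+o(1)$. Now \eqref{eq:hatA2} and \eqref{eq:linear} prove \eqref{eq:goal}.

Let $\chi$ be a cutoff for $(M+2,M+3)$. By \eqref{eq:local}, F3, and \eqref{eq:trunc},
\[
\rho(f,f)=\rho(\chi f,\chi f)=\lim_{N\to\infty}\Var\Tr f(\hat Z_N).
\]
By \eqref{eq:total} and \eqref{eq:goal}, this is at most $C\|f'\|_M^2$. The Cauchy--Schwarz inequality then gives \eqref{eq:bound} for all polynomials, with some constant $K$. Inequality \eqref{eq:local} extends it to $\cS_{s_0}$. The form $(f',g')\mapsto\rho(f,g)$ extends by continuity to $C([-M,M])$, and Fr\'echet's theorem gives \eqref{eq:rep}.
\end{proof}

\section{Summary and Concluding Remarks}\label{sec:end}

Under B0--B2, the number $\beta$ decides on which intervals the Fr\'echet representation holds (Theorem~\ref{thm:main}), and every positive form of this kind occurs (Theorem~\ref{thm:converse}). When $\beta<\infty$, the absence of outliers is a conclusion: by Lemma~\ref{lem:outliers}, the number of eigenvalues outside $[-R,R]$ tends to zero in $L^2$ for every $R>\max(M_0,\beta)$.

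For self-adjoint polynomials in independent rotated ensembles that satisfy B1 and B2 and have second-order limit distributions, the covariances converge on $\cS\cap C^s$ for $s>3/2$. Over this class of ensembles, the range of $s$ cannot be enlarged (Theorems~\ref{thm:poly} and~\ref{thm:sharp}).

The example behind Theorem~\ref{thm:sharp} places $o(N)$ eigenvalues outside the limiting spectrum. We do not know whether free addition preserves A2 when both summands have regular limiting densities and no such outliers.

\appendix
\section{Proof of Theorem~\ref{thm:sharp}}

We use a formula of Br\'ezin and Hikami \cite{BH}. Let $A$ be deterministic and self-adjoint, with eigenvalues $a_1,\dots,a_N$. For $t>0$ and $\tau=it/N$,
\begin{equation}\label{eq:BH}
\E\Tr e^{it(A+G_N)}=\frac{e^{-t^2/(2N)}}{2\pi i\tau}\oint e^{itz}\prod_{j=1}^N\Bigl(1+\frac\tau{z-a_j}\Bigr)\,dz,
\end{equation}
where the contour winds once around each $a_j$.

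\emph{Step 1: the ensemble.} For large integers $q$ and $n$, put
\[
t=n^2,\qquad N=qn^5,\qquad\epsilon=\frac1q=\frac{nt^2}N,\qquad x_l=2+\frac{3l}t\quad(1\le l\le t).
\]
For $\omega\in\{-1,0,1\}^t$, define a diagonal matrix $A(\omega)$ as follows. Each of the points $x_l\pm1/t$ has multiplicity $n(1+\omega_l)$, the point $x_l$ has multiplicity $2n(1-\omega_l)$, and the other $N-4nt$ entries are zero. Thus $\|A(\omega)\|\le6$.

The integer $q$ and a set $L\subset\{1,\dots,t\}$ will be chosen below. Let the $\omega_l$ be independent uniform signs for $l\in L$, and zero for $l\notin L$. Let $\xi$ be independent of them and uniform on $\{0,1\}$. Put $X_N=A(\xi\omega)$ when $N=qn^5$ with $n$ large, and $X_N=0$ otherwise. In the first case,
\[
\Tr f(X_N)-\Tr f(A(0))=\xi n\sum_{l\in L}\omega_l\bigl(f(x_l+\tfrac1t)-2f(x_l)+f(x_l-\tfrac1t)\bigr).
\]
The variance of this variable is at most $\frac12n^2t(2\|f'\|_\infty/t)^2=2\|f'\|_\infty^2$, so A2 holds. For a polynomial $f$, the variable is $O(n/t)=o(1)$ for every outcome. Since also $4nt/N\to0$, the ensemble has a second-order limit distribution.

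Conditioning on $\xi$ gives $\Var\Tr e^{itZ_N}\ge|D|^2/4$, where
\[
D=\E\Tr e^{it(A(\omega)+G_N)}-\E\Tr e^{it(A(0)+G_N)}.
\]
For part $(a)$ it remains to arrange that $|D|\ge ct^{3/2}$. In Steps 2 and 3, the constants in upper bounds do not depend on $q$, $n$, or $L$.

\emph{Step 2: expansion of $D$.} Let $a_j$ be the eigenvalues of $A(0)$, and let $V(z)$ be the corresponding integrand in \eqref{eq:BH}. As contour take the unit circle together with the boundary $\Gamma$ of the rectangle $[3/2,7]\times[-1/t,1/t]$. Write $y=\operatorname{Im}z$. From
\[
\Bigl|1+\frac\tau{z-a_j}\Bigr|^2=1+\frac{2ty/N+t^2/N^2}{|z-a_j|^2}
\]
we obtain
\[
\log|V(z)|\le-ty+\Bigl(ty+\frac{t^2}{2N}\Bigr)\Sigma(z),\qquad\Sigma(z)=\frac1N\sum_j|z-a_j|^{-2}.
\]
On $\Gamma$ we have $|ty|\le1$ and $\Sigma\le1+Cnt^2/N\le C$. On the unit circle we have $0\le1-\Sigma\le4\epsilon/t$. So $|V|\le C$ on the whole contour.

Define
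\begin{gather*}
w(\zeta)=\frac1{\zeta-1}-\frac2\zeta+\frac1{\zeta+1}=\frac2{\zeta(\zeta^2-1)},\\
b_l(z)=\int_0^1w\bigl(t(z-x_l)+iv\epsilon/n\bigr)\,dv.
\end{gather*}
We have $t\tau=i\epsilon/n$, and $\log(1+\eta/\zeta)=\eta\int_0^1(\zeta+v\eta)^{-1}dv$ for $|\eta|<|\zeta|$. It follows that the integrand in \eqref{eq:BH} for $A(\omega)$ equals $V\exp(i\epsilon\sum_l\omega_lb_l)$ on the contour. Its expectation is $V\prod_{l\in L}\cos(\epsilon b_l)$.

On the contour, $|b_l(z)|\le C(1+t|z-x_l|)^{-3}$. Hence $\sum_l|b_l|^2$ is at most $C$ on $\Gamma$, and at most $Ct^{-5}$ on the unit circle. Expanding the product of cosines, we find
\begin{equation}\label{eq:D}
D=\frac{e^{-t^2/(2N)}}{2\pi i\tau}\Bigl(-\frac{\epsilon^2}{2t}\sum_{l\in L}J_l+O(\epsilon^4)+O(t^{-5})\Bigr),
\end{equation}
where $J_l=t\oint_\Gamma Vb_l^2\,dz$. The numbers $J_l$ do not depend on $L$.

\emph{Step 3: if $q$ and $n$ are large enough, then $|J_l|\ge1/50$ for all $l$.} Otherwise there is a sequence of counterexamples with $q,n\to\infty$ and $x_l\to x\in[2,5]$. Put $z=x_l+\zeta/t$ and $W(\zeta)=V(z)$. Then
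\[
\frac{W'(\zeta)}{W(\zeta)}=i-\frac iN\sum_j\frac1{(z-a_j)(z-a_j+\tau)}.
\]
The nonzero $a_j$ correspond to integer values of $\zeta$ and have multiplicity at most $2n$. On each compact subset of $\bC\setminus\mathbb Z$, they therefore contribute $O(nt^2/N)=O(\epsilon)$. The contribution of the zero eigenvalues tends to $-ix^{-2}$. Hence, on $\bC\setminus\mathbb Z$,
\[
\frac{W(\zeta)}{W(1/2)}\to e^{i\kappa(\zeta-1/2)},\qquad\kappa=1-x^{-2}\in[3/4,1].
\]
For real $z$, every factor of $V$ has modulus at least one, so $|W(1/2)|\ge1$.

In the variable $\zeta$, the horizontal sides of $\Gamma$ lie on the lines $\operatorname{Im}\zeta=\pm1$. The vertical sides have length $2$ and recede to infinity. The bounds on $V$ and $b_l$ from Step~2 permit dominated convergence, and we get
\[
\Bigl|\frac{J_l}{W(1/2)}\Bigr|\to\Bigl|\oint\frac{4e^{i\kappa\zeta}\,d\zeta}{\zeta^2(\zeta^2-1)^2}\Bigr|,
\]
where the contour encloses $-1$, $0$, and $1$.

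This integral is $8\pi i$ times the divided difference of $e^{i\kappa\zeta}$ at the nodes $-1,-1,0,0,1,1$. By the Hermite--Genocchi formula, the divided difference is $(i\kappa)^5/120$ times the mean of $e^{i\kappa v}$ for a probability measure on $[-1,1]$. That mean has real part at least $\cos1>1/2$. So the limit is at least $8\pi(3/4)^5/240>1/50$, a contradiction.

\emph{Step 4: proof of $(a)$.} At least $t/4$ of the numbers $J_l$ lie in one closed quadrant. Let $L$ be the set of their indices. Then $|\sum_{l\in L}J_l|\ge t/300$. Fix $q$ so large that Step~3 applies and the term $O(\epsilon^4)$ in \eqref{eq:D} has modulus at most $\epsilon^2/1200$. For all large $n$ we then have $|D|\ge cN/t\ge ct^{3/2}$. This proves $(a)$, since A2 would bound the variance by $Kt^2$.

\emph{Step 5: proof of $(b)$.} Let $\sigma_N$ now refer to $Z_N$. By $(a)$, there is $c_1>0$ such that, for all large $n$, one of the functions $n^{-3}\cos(n^2x)$ and $n^{-3}\sin(n^2x)$ has $\sigma_{qn^5}\ge c_1$. Call this function $f_n$. Note that $\|f_n'\|_\infty=1/n$.

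For bounded smooth $g$, the sequence $\sigma_N(g)$ converges, by Theorem~\ref{thm:poly} and the unitary invariance of $G_N$. Its limit is at most $\|g'\|_\infty$ by F4, because $Z_N=G_N$ for infinitely many $N$. We can therefore choose large integers $n_1<n_2<\cdots$ inductively so that, with $N_k=qn_k^5$,
\begin{gather*}
n_1\ge8/c_1,\qquad n_{k+1}\ge2n_k,\qquad n_{k+1}^3\ge2kN_k,\\
\sigma_{N_k}\Bigl(\sum_{j<k}f_{n_j}\Bigr)\le\frac{c_1}4+\frac1k.
\end{gather*}
Put $f=\sum_kf_{n_k}$. Then $f$ is bounded and $\|f'\|_\infty\le c_1/4$. Moreover $f\in C^{3/2}$, since
\[
|f'(x+h)-f'(x)|\le\sum_k\min(2/n_k,\,n_k|h|)\le C|h|^{1/2}.
\]
At $N=N_k$, the terms $f_{n_j}$ with $j>k$ change the trace by at most $N_k\sum_{j>k}n_j^{-3}\le1/k$. Hence $\sigma_{N_k}(f)\ge3c_1/4-2/k$. But $\sigma_N(f)\le c_1/4$ whenever $X_N=0$. So $\sigma_N(f)$ does not converge.\qed

\end{document}
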